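# Diagonal Preconditioning with Polylogarithmic Optimizer State for Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers compress the preconditioner, and they slow down when the right preconditioner is not compressible. We show that this loss is largely avoidable in smooth strongly convex minimization with sufficiently accurate gradients. Suppose that an unknown diagonal matrix, whose entries range over a factor $\Lambda$, brings the condition number of a $d$-dimensional objective down to $\kappa$. Given $\kappa$ and $\Lambda$, our optimizer reaches accuracy $\varepsilon$ with high probability in $\tilde O(\kappa^3+\kappa^2\log(1/\varepsilon))$ steps, where $d$ and $\Lambda$ enter only through logarithms. It never reads the weights. Between steps it keeps only a step counter and $\mathrm{polylog}(d\kappa\Lambda)$ bits, and it uses a read-only random tape. If gradients are exact and the Hessian is Lipschitz, the second term improves to $\tilde O(\kappa\log(1/\varepsilon))$, the rate of gradient descent with the best diagonal preconditioner. The method steers the iterates so that each gradient contains an error-correcting description of the preconditioner. In contrast, methods that multiply gradients by diagonal matrices decoded from $s$ bits per step, such as extreme tensoring, need $\Omega(\min\{\sqrt\Lambda,\sqrt{d/s}\})$ steps even when $\kappa=1$.

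## 1 Introduction

Adaptive methods such as AdaGrad [DHS11] and Adam [KB15] learn a step size for every coordinate, and the table of step sizes is as large as the model. Chen, Agarwal, Hazan, Zhang and Zhang [CAH+19] asked how much of this memory is needed. Their method, extreme tensoring, replaces the table by a tensor product with $O(pd^{1/p})$ entries. Its guarantee can be polynomially worse than AdaGrad's, and their experiments show a tradeoff between state size and convergence, even on a convex problem with full gradients.

A counting argument suggests that such a tradeoff is inevitable. An arbitrary diagonal preconditioner takes $\Omega(d)$ bits to describe, even roughly. It seems that an optimizer with a much smaller state must use the wrong step size on most coordinates, or else work on a few coordinates at a time.

We prove that this reasoning is correct for compressed preconditioners and false for optimizers in general. On smooth strongly convex objectives, an optimizer with polylogarithmic state can learn and use all $d$ step sizes, with no assumption on their structure. Its step count is polynomial in the best diagonally preconditioned condition number, and polylogarithmic in the dimension and in the original condition number.

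The idea is that an optimizer must make the gradient small, but is free to choose its direction along the way. To hold the gradient near a vector $b$, it suffices to descend on $f(x)-\langle b,x\rangle$. We choose $b$ so that the binary exponent of $b_i$ gives the step size of coordinate $i$, while the mantissas carry an error-correcting code. At every step, the optimizer decodes the gradient and so recovers both $b$ and the preconditioner. Shrinking $b$ geometrically then leads to the minimizer. The harder part is to learn the step sizes when there is nowhere yet to store them. We do this inductively: the coordinates already learned serve as the memory for learning the next block.

The result concerns what is possible with a given amount of persistent state, and we do not propose the algorithm for practical training. It needs strong convexity and accurate gradients, such as those from large batches, and it gives no online regret bound.

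### 1.1 Related work

**Memory reduction in the optimizer.** Adafactor [SS18], extreme tensoring [CAH+19], SM3 [AGKS19] and count-sketch optimizers [SKMS19] store a compressed table of second moments. Their quality depends on how well the table compresses. Golovin et al. [GSMY13] keep a few bits per coordinate, which is still linear state. Stateless methods such as signSGD [BWAA18] and SWAN [MGSM24] normalize the current gradient. We know of no earlier method with $d^{1-\Omega(1)}$ state whose step count, for constant $\kappa>1$, is polylogarithmic in both $d$ and $\Lambda$. Lower bounds on total memory [WS19, MSSV22] concern a different regime, above $d$ words.

**Competing with the best diagonal preconditioner.** Multidimensional backtracking [KPSH23] attains the rate of the best diagonal preconditioner up to a factor $O(\sqrt d)$. Online scaling [GCYU25] attains it asymptotically. For a given matrix, Jambulapati et al. [JLM+23] compute a near-optimal diagonal preconditioner in nearly linear time multiplied by $\mathrm{poly}(\kappa)$. All of these methods store at least $d$ numbers.

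**Techniques.** Keeping the direction of the gradient fixed is the global Newton homotopy [Sma76]. Recovering a string from a noisy copy and a syndrome is the secure sketch construction [DORS08]. Our curvature test is a nonlinear version of the stochastic diagonal estimator [BKS07], and we regenerate random perturbations instead of storing them, as in [MGN+23]. The stable ordering of Chebyshev steps comes from [LF71, AGZ21]. Computing in storage that is already in use is the theme of catalytic computation [BCK+14]. Our storage differs in that it can be read only through the gradient of an unknown function.

**Our contributions:**

- We give an optimizer with polylogarithmic state that takes $\tilde O(\kappa^3+\kappa^2\log(1/\varepsilon))$ steps on smooth strongly convex objectives. It tolerates gradient errors of size $\sqrt\varepsilon/\tilde O(\kappa^3)$ in the preconditioned norm (Theorem 4.1).
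- With exact gradients and a Lipschitz Hessian, its eventual rate is that of optimally preconditioned gradient descent, up to the square root of a logarithm (Theorem 4.2).
- We prove a polynomial lower bound for all compressed diagonal preconditioners, even with free momentum. This separates them exponentially from general optimizers with the same state (Theorem 5.1).

## 2 Preliminaries

### 2.1 Objectives and optimizers

For a positive definite matrix $P$, write $\|x\|_P=\sqrt{x^\top Px}$ and $\|x\|_P^*=\sqrt{x^\top P^{-1}x}$. Unmarked norms are Euclidean, or spectral for matrices. We write $[n]=\{1,\dots,n\}$, and a set in a subscript restricts a vector to those coordinates.

Throughout, $f:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, and there is an unknown diagonal matrix $L=\mathrm{diag}(L_1,\dots,L_d)$ with

$$L/\kappa\preceq\nabla^2f(x)\preceq L\quad\text{for all }x,\qquad I\preceq L\preceq\Lambda I. \tag{1}$$

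Gradient descent with preconditioner $L$ needs $O(\kappa\log(1/\varepsilon))$ steps. Without it, the condition number can be $\kappa\Lambda$. The minimizer is $x^*$ and the minimum is $f^*$.

The optimizer is given $d$, $\Lambda$, an integer $\kappa$, a bound $G\ge\|\nabla f(x_0)\|$ at the initial point, an accuracy $\varepsilon\le G^2$, and a failure probability $\delta\le1/2$. At step $t$ it receives an estimate $g_t$ of the gradient. The estimates are *$\nu$-accurate* if $\|g_t-\nabla f(x_{t-1})\|_L^*\le\nu$ for all $t$. The errors may be adversarial.

**Definition 2.1.** An *optimizer with $s$ bits of state* is a sequence of maps $\Phi_t$, run as

$$(\sigma_t,v_t)=\Phi_t(\sigma_{t-1},g_t,\omega),\qquad x_t=x_{t-1}+v_t,\qquad \sigma_t\in\{0,1\}^s.$$

Here $\omega$ is a read-only tape of independent uniform random numbers.

The optimizer does not see $x_t$, so it cannot simply read its state back from spare digits of the weights. The dependence on $t$ amounts to a step counter. Arithmetic is exact, and scratch space within a step is not counted as state.

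### 2.2 Records and codes

Fix the word size

$$\beta=\lceil C\log(d\kappa\Lambda/\delta)\rceil,$$

where $C$ is a sufficiently large absolute constant. Let $\mathbb F$ be the field with $2^\beta>d$ elements, which we identify with $\beta$-bit words. For $10\beta\le n\le d$, put $m=m(n)=\lfloor n/(10\beta)\rfloor$. Then $n\le20\beta m$ and $n+m\le21\beta m$.

A *record of length $n$* is a pair $(k,W)\in\mathbb F^n\times\mathbb F^m$. The entries of $k$ are *labels*, and $W$ is the *payload*. Reed–Solomon codes of distance $2m+1$ provide two maps, both with polynomial-time decoding:

- a syndrome map $\mathrm{Syn}:\mathbb F^n\to\mathbb F^{2m}$, such that $k$ can be recovered from $\mathrm{Syn}(k)$ and any vector that differs from $k$ in at most $m$ places;
- an encoding $\mathrm{Enc}:\mathbb F^{3m}\to\mathbb F^{5m}$ that corrects $m$ errors.

The *codeword* of the record is $\mathrm{Enc}(\mathrm{Syn}(k),W)$, written as $5m\beta\le n/2$ bits.

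## 3 Preconditioning by gradient encoding

The algorithm maintains an *active set* $A=[n]$. Each active coordinate has an integer label $k_i\ge0$, and we put $P=\mathrm{diag}(4^{k_i})$. A label is *valid* if

$$L_i\le4^{k_i}\le1000\,\kappa L_i.$$

Given a *target* $b\in\mathbb R^A$ and the observed gradient $g$, a *basic step* is

$$x_A\leftarrow x_A-P^{-1}(g_A-b),\qquad x_{A^c}\leftarrow x_{A^c}+\Delta, \tag{2}$$

where $\Delta=0$ unless we say otherwise. The *residual* is $r=P^{-1/2}(\nabla_Af(x)-b)$.

**Targets.** The odd and the even active coordinates form two *registers*. Each register has an *amplitude* $\alpha\in[0,1]$ and, if $\alpha>0$, holds a record. The codeword of a record of length $n$ is laid out on the register's coordinates in $[n]$, one bit $c_i$ per coordinate, with zeros at the end. With a *pad* of independent $u_i\sim\mathrm{Unif}[0,1)$ from the tape, define

$$a_i=\tfrac12\big((u_i+c_i/2)\bmod1\big)-\tfrac14,\qquad b_i=M\,2^{k_i}\big(\tfrac32+\alpha a_i\big). \tag{3}$$

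Here $M>0$ is a global scale. On active coordinates beyond the record's length, we put $a_i=0$.

For a fixed pad, the two possible values of $a_i$ differ by $1/4$. For a fresh pad, the $a_i$ within the record's length are independent and uniform on $[-1/4,1/4)$, whatever the record is.

**Reading a register.** Compute $\hat k_i=\lfloor\log_2(g_i/M)\rfloor$, using $0$ if this is undefined or out of range. On the register's coordinates, choose the bit $\hat c_i$ for which $3/2+\alpha a_i$ is closest to $g_i/(M2^{\hat k_i})$. Decode $\hat c$ to get $\mathrm{Syn}(k)$ and $W$, and then correct $\hat k$ with the syndrome. After start-up, every step begins by reading the registers and recomputing $P$ and $b$.

**Parameters.** For an error tolerance $\nu\ge0$, set

$$K=1000\kappa^2,\qquad\gamma=\frac1{40\sqrt\beta},\qquad M_0=G+\frac{64K\nu}{\alpha_0},\qquad t_*=\Big\lceil K\ln\frac{192\sqrt d}{\alpha_0}\Big\rceil,$$

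where $\alpha_0$ is the largest power of $1/(1+\gamma)$ that is at most $2^{-\beta}$. For large $C$, we have $\alpha_0\le\min\{\gamma,K^{-1/2}\}$. Also $t_*=O(K\beta)$.

**Procedures.** Below, $B$ is the block of inactive coordinates being learned.

- A *move* replaces the target and takes $t_*$ basic steps. To *settle* is to make a move without changing the target.
- A *transfer* starts with a source register at amplitude $1$ and the other register at amplitude $0$. It gives the other register a new record and a fresh pad. Successive moves raise that register's amplitude through $\alpha_0,(1+\gamma)\alpha_0,\dots,1$. Further moves lower the source's amplitude through the same values to $\alpha_0$, and then to $0$. During the first move, the new record is recomputed at every step from the source's record, the tape and the current gradient. In later moves, every register of positive amplitude is read.
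- A *write* transfers a new record to the even register, and then transfers it unchanged to the odd register.
- $\mathrm{Measure}(y)$, for $y$ supported on $B$, adds $y$ to $x$ in $16K$ basic steps with $\Delta=y/(16K)$, and settles. It then performs a write whose new payload may depend on the rounded gradient
$$\hat g_i=h\lfloor g_i/h+U_i\rfloor,\qquad i\in B,\qquad h=M/100.$$
The $U_i\sim\mathrm{Unif}[0,1)$ are fresh for each call and fixed during it. Finally, it subtracts $y$ in the same way and settles.

---

**Algorithm 1: Gradient encoding**

1. **Start-up.** Put $M=M_0$, $n=\min\{10\beta,d\}$ and $\tau_0=2\kappa(G+\sqrt\Lambda\,\nu)$. For each $i\le n$, add $\tau_0e_i$ to $x$, observe $g_i$, and subtract $\tau_0e_i$. Let $4^{k_i}$ be the least power of four that is at least $2\kappa g_i/\tau_0$, and store $k_i$ in the state.

   If $d\le10\beta$, keep these labels, put $m=d$, move to the target $0$, and go to line 3. Otherwise, move to the target whose odd register holds these labels and a blank payload at amplitude $1$, with the even register at amplitude $0$. Then erase the state.

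2. **Growth.** While $n<d$, let $B$ be the next $\min\{m,d-n\}$ coordinates, and let the *pool* be $S=B$. One payload word per $i\in B$ holds its pool membership, label, vote count and running sum. These are updated by writes.

   (a) For each level $\ell=\lceil\log_4\Lambda\rceil,\dots,0$, put $\tau=M\sqrt K/2^\ell$ and $\theta=\tau4^\ell/\kappa$. Reset the votes, and repeat the following $\beta$ times.

   - Reset the sums and run $N=200\kappa$ trials. A trial draws $z,z'$ uniformly from $[-1,1]^S$. It calls $\mathrm{Measure}(\tau z)$ to add $z_i\hat g_i$ to the sum of each $i\in S$. It then calls $\mathrm{Measure}(\tau z')$ to add $-z_i\hat g_i$. Each summand is rounded to the nearest multiple of $h$.
   - Give a vote to each $i\in S$ whose sum is at least $N\theta/32$.

   At the end of the level, coordinates with at least $\beta/4$ votes get the label $\ell$ and leave $S$.

   (b) Put $b_i=\frac32M2^{k_i}$ on $B$. Take $\lceil11000K^{3/2}\sqrt\beta\rceil$ basic steps with $\Delta=-P_B^{-1}(g_B-b_B)$, scaled down when necessary so that $\|\Delta\|_P\le M\sqrt{m/K}/16$.

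   (c) Add $B$ to $A$ and settle. Write the record of length $n+|B|$ that holds all the labels and a blank payload. Update $n$.

3. **Descent.** While $M>\sqrt{\varepsilon/(2Kd)}$, multiply $M$, and with it $b$, by $1-1/(600\sqrt\beta)$, and take $2K$ basic steps.

---

Three points explain the design.

- The schedule does not depend on $f$. The step counter therefore determines the position in the program and on the tape, as well as $n$, $M$ and both amplitudes. The only other state consists of at most $10\beta$ start-up labels, of $O(\log\beta)$ bits each.
- Gradient descent controls the residual only in Euclidean norm. To protect every coordinate through such a bound, the target could change by only a relative amount of order $d^{-1/2}$ per move. Error correction raises this to order $\beta^{-1/2}$.
- Recording a measurement moves the weights, which changes the gradient being measured. Starting at the tiny amplitude $\alpha_0$ preserves the measurement until it has been copied. The pads turn the later, larger disturbance into noise that is independent of the data.

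## 4 Convergence analysis

### 4.1 Statement and discussion of the bounds

**Theorem 4.1.** There is an absolute constant $c\in(0,1)$ such that the following holds. Let $f$ satisfy (1), and let the gradients be $\nu$-accurate with $\nu=c\sqrt{\varepsilon/\beta}\,/\kappa^3$. Algorithm 1 is an optimizer with $O(\beta\log\beta)$ bits of state. It stops after

$$T=O\Big(\kappa^3\beta^7+\kappa^2\sqrt\beta\,\log\frac{G^2}{\varepsilon}\Big)$$

steps, and $f(x_T)-f^*\le\varepsilon$ with probability at least $1-\delta$.

For constant $\kappa$, both the state and the step count are polylogarithmic, although the entries of $L$ are arbitrary. In that case the tolerated error is within $O(\sqrt\beta)$ of the best possible, since errors much larger than $\sqrt\varepsilon$ can hide the location of every $\varepsilon$-minimizer.

**Theorem 4.2.** Let $f$ satisfy (1), let the gradients be exact, and suppose that $\|\nabla^2f(x)-\nabla^2f(y)\|\le\chi\|x-y\|$ for a known $\chi$. With Chebyshev step sizes in the descent phase, the same state and success guarantees hold with

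$$T=O\Big(\kappa^3\beta^7+\kappa^2\sqrt\beta\,\log(2+\chi G)+\kappa\sqrt\beta\,\log\frac{G^2}{\varepsilon}\Big).$$

The last term is $\sqrt\beta$ times the standard bound for gradient descent that is given $L$ and allowed to store it. The theorem covers strongly convex quadratics and $\ell_2$-regularized logistic regression.

**Corollary 4.3.** Let $f$ satisfy (1). Suppose that each $g_t$ averages fresh independent unbiased gradients whose errors have $\|\cdot\|_L^*$-norm at most $\sigma$. With batches of size $O(1+\kappa^6\beta\sigma^2\log(T/\delta)/\varepsilon)$, the conclusion of Theorem 4.1 holds with probability at least $1-2\delta$.

*Proof.* By Hoeffding's inequality in Hilbert space [Pin94], the average of $j$ such errors has norm above $\nu$ with probability at most $2e^{-j\nu^2/(2\sigma^2)}$. Take a union bound over the $T$ steps. ∎

### 4.2 Proofs: the gradient as memory

Put

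$$R=M\sqrt m/16,\qquad\rho=\alpha_0M_0/32.$$

We call a point *settled* if $\|r\|\le\rho$. As long as $M=M_0$, the parameters satisfy

$$K\nu\le\rho/2,\qquad\rho\le\alpha_0R/2,\qquad3M\sqrt d\,e^{-t_*/K}\le\rho/2. \tag{4}$$

The first lemma describes how the gradient responds to changes in the weights.

**Lemma 4.4.** Suppose that the active labels are valid.

(a) A basic step changes the residual from $r$ to $r'$, where
$$\|r'\|\le(1-1/K)\sqrt{\|r\|^2+\|\Delta\|_L^2}+\nu.$$
In particular, $t$ steps with $\Delta=0$ leave a residual of norm at most $e^{-t/K}\|r\|+K\nu$.

(b) If $\|r\|\le Q$, $\|\Delta\|_L\le Q/\sqrt K$ and $\nu\le Q/(2K)$, then $\|r'\|\le Q$.

(c) If $x$ and $y$ agree outside $A$, then
$$\|\nabla f(x)-\nabla f(y)\|_L^*\le\sqrt K\,\|\nabla_Af(x)-\nabla_Af(y)\|_P^*.$$

*Proof.* Extend $P$ by $P_i=L_i$ outside $A$. Then $P/K\preceq\nabla^2f\preceq L\preceq P$.

(a) First suppose that the gradient is exact. The displacement is $-P^{-1/2}v$, where $v=(r,-P^{1/2}\Delta)$. Let $\bar H$ be the average of $P^{-1/2}\nabla^2f\,P^{-1/2}$ along the step. Its spectrum lies in $[1/K,1]$, and $r'=((I-\bar H)v)_A$. Hence $\|r'\|\le(1-1/K)\|v\|$. A gradient error changes the displacement by at most $\nu$ in the $P$-norm, and the residual is $1$-Lipschitz in that norm.

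(b) By (a), $\|r'\|\le(1-\frac1K)(1+\frac1{2K})Q+\frac Q{2K}\le Q$.

(c) Let $v=x-y$, and let $H$ be the average Hessian on the segment. Since $v$ is supported on $A$,

$$v^\top Hv\le\|v\|_P\|(Hv)_A\|_P^*\le\sqrt{K\,v^\top Hv}\;\|(Hv)_A\|_P^*.$$

Finally, $H\preceq L$ gives $\|Hv\|_L^*\le\sqrt{v^\top Hv}$. ∎

**Lemma 4.5.** Suppose that the active labels are valid. A register of amplitude $\alpha>0$ is read correctly whenever $\|r\|+\nu\le2\alpha R$, where $R$ is computed from the length of its record.

*Proof.* We have $\|g_A-b\|_P^*\le\alpha M\sqrt m/8$. So all but at most $m$ active coordinates satisfy $|g_i-b_i|<\alpha M2^{k_i}/8$. On these coordinates $g_i/(M2^{k_i})\in(1,2)$, which gives $\hat k_i=k_i$. On those that belong to the register we also get $\hat c_i=c_i$, because the two candidate mantissas are $\alpha/4$ apart. Thus $\hat c$ and $\hat k$ each have at most $m$ errors, and both decodings succeed. ∎

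A step is *executed correctly* if the optimizer computes the intended labels, payload and target. We always prove this by induction on the steps. Correct earlier steps give a residual bound, and Lemma 4.5 then makes the next step correct.

Given a target and values for the inactive coordinates, the *equilibrium* is the unique point with those values and with $\nabla_Af=b$. Put $\zeta=2\alpha_0M\sqrt{\Lambda Kd}$.

**Lemma 4.6.** Suppose that $M=M_0$, the active labels are valid, and the current point is settled.

(a) Every write in Algorithm 1 that does not use $\hat g$ is executed correctly, takes $O(K\beta^{5/2})$ steps, and ends at a settled point.

(b) Let $\|y\|_L\le M\sqrt{Km}$. Let $\bar x$ be the equilibrium for the current target after $y$ is added to the inactive coordinates. Suppose that no $\partial_if(\bar x)$ with $i\in B$ is within $\zeta$ of a discontinuity of its rounding map. Then the conclusions of (a) hold for $\mathrm{Measure}(y)$, and the vector $\hat g_B$ that it uses is the rounding of $\nabla_Bf(\bar x)$.

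*Proof.* Consider a move that starts at a settled point and changes the target by at most $\alpha R/2$ in $\|\cdot\|_P^*$, where $\alpha\in[\alpha_0,1]$. By (4) and Lemma 4.4, the residual norm stays at most $\alpha R$ and the move ends at a settled point. Throughout the move, every register of amplitude at least $\alpha$ can be read.

(a) In each transfer, compute $m$ and $R$ from the shorter record, so that $|A|\le21\beta m$. Changing an amplitude between $\alpha$ and $(1+\gamma)\alpha$ changes the target by at most

$$\gamma\alpha M\sqrt{21\beta m}/4\le\alpha R/2.$$

Both registers can therefore be read during these moves. The first and last moves change an amplitude between $0$ and $\alpha_0\le\gamma$, so they change the target by at most $R/2$. In these two moves, only the register of amplitude $1$ has to be read. In total there are $O(\beta/\gamma)$ moves of $O(K\beta)$ steps each.

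(b) Each increment satisfies $\|\Delta\|_L\le R/\sqrt K$. Lemma 4.4(b) keeps $\|r\|\le R$ while $y$ is added or subtracted, so the odd register can be read. Settling then restores $\|r\|\le\rho$.

It remains to show that the new record does not change during the first move of the write. That move changes the target by at most $\alpha_0M\sqrt d/4$. By Lemma 4.4(b), the residual for the new target has norm at most $\rho+\alpha_0M\sqrt d/4$ throughout. The residual for the old target therefore has norm at most $\alpha_0M\sqrt d$. By Lemma 4.4(c), every gradient observed during the move satisfies

$$|g_i-\partial_if(\bar x)|\le\sqrt\Lambda\,\big(\alpha_0M\sqrt{Kd}+\nu\big)\le\zeta.$$

So all these gradients have the same rounding as $\nabla_Bf(\bar x)$, and the argument for (a) applies. ∎

### 4.3 Proofs: learning the next block

Define the *ideal run* as the sequence of records and targets obtained when every reading is correct and every measurement rounds the exact gradient at its equilibrium. For a given $f$, the ideal run depends only on the tape.

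At level $\ell$, call a coordinate $i\in S$ *stiff* if $L_i>4^{\ell-1}$, and *soft* if $L_i<4^\ell/(1000\kappa)$. A *mistake* occurs if a stiff coordinate stays in the pool or a soft coordinate leaves it. We stop the ideal run at its first mistake.

Until then, $L_i\le4^\ell$ for all $i\in S$, and every label assigned is valid. If there is no mistake, the pool is empty after level $0$, where all coordinates are stiff. Every probe $y=\tau z$ satisfies

$$\|y\|_L\le\tau2^\ell\sqrt m=M\sqrt{Km},$$

as Lemma 4.6 requires.

The payload also fits in its words. Indeed, $\|\nabla f(x_0+y)\|_L^*\le M+M\sqrt{Km}$ and $\|b\|_P^*\le2M\sqrt d$. Apply Lemma 4.4(c) to $x_0+y$ and the equilibrium. It shows that $|\hat g_i|/h$ is bounded by a fixed polynomial in $d\kappa\Lambda$. The same is then true of the running sums in units of $h$.

**Lemma 4.7.** In the ideal run, at any level and conditionally on the pool and on no earlier mistake, a given coordinate causes a mistake with probability at most $e^{-\beta/25}$.

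*Proof.* Condition on the tape used before the pad of the level's first measurement, and fix $i\in S$. At each measurement, the odd register has amplitude $1$ and the even register has amplitude $0$. Let $\varphi(a,z)$ be the value of $\partial_if$ at the equilibrium, where $a$ is the odd register's pattern in (3) and $\tau z$ is the probe.

Every measurement has its own pad, drawn independently of the record that it masks. Hence the successive pairs $(a,z)$ are independent and uniform on their product of intervals.

*Derivatives of $\varphi$.* By the implicit function theorem, $\varphi$ is continuously differentiable, and $\partial\varphi/\partial z_j=\tau\Sigma_{ij}$. Here

$$\Sigma=H_{BB}-H_{BA}H_{AA}^{-1}H_{AB},$$

and $H$ is the Hessian at the equilibrium. The quadratic form of $\Sigma$ is obtained by minimizing that of $H$ over the active coordinates, so $L_B/\kappa\preceq\Sigma\preceq L_B$. For a unit vector $v$ supported on $S$, Cauchy–Schwarz gives $|e_i^\top\Sigma v|\le2^\ell\sqrt{L_i}$. Together with Lemma 4.4(c), this yields

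$$\frac{\tau L_i}\kappa\le\frac{\partial\varphi}{\partial z_i}\le\tau L_i,\qquad\|\nabla_z\varphi\|\le M\sqrt{KL_i},\qquad\|\nabla_a\varphi\|\le M\sqrt{KL_i}. \tag{5}$$

The uniform measure on an interval of length $l$ has Poincaré constant $l^2/\pi^2$, and the Poincaré inequality tensorizes. Therefore

$$\mathrm{Var}\,\varphi\le\Big(\frac4{\pi^2}+\frac1{4\pi^2}\Big)M^2KL_i\le\frac{M^2KL_i}2.$$

*One vote.* Before rounding, a trial contributes $Y=z_i(\varphi(a,z)-\varphi(a',z'))$. Let $\bar Y$ be the average of $N$ trials. The running sum divided by $N$ differs from $\bar Y$ by at most $3h$. This is less than $\theta/1000$, because $\theta=\sqrt{1000}\,M2^\ell$.

Let $\varphi^\pm$ denote $\varphi(a,z)$ with $z_i$ replaced by $\pm|z_i|$. Then

$$Y=|z_i|\,\frac{\varphi^+-\varphi^-}2+\mathrm{sign}(z_i)\,|z_i|\Big(\frac{\varphi^++\varphi^-}2-\varphi(a',z')\Big).$$

By (5), the first term lies between $\tau L_iz_i^2/\kappa$ and $\tau L_iz_i^2$. The second term is symmetric, because $\mathrm{sign}(z_i)$ is independent of its other factors.

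Suppose that $i$ is stiff, so that $\tau L_i/\kappa>\theta/4$. We have $\mathbb Ez_i^2=1/3$ and $\mathrm{Var}(z_i^2)=4/45$. By Chebyshev's inequality, the average of $z_i^2$ is below $1/4$ with probability at most $12.8/N<0.1$. The sum of the symmetric terms is nonnegative with probability at least $1/2$. Thus $\Pr[\bar Y\ge\theta/16]\ge0.4$, and this event produces a vote.

Suppose instead that $i$ is soft. Then $\mathbb E\bar Y\le\tau L_i/3\le\theta/3000$, and

$$\mathrm{Var}\,\bar Y\le\frac{2\,\mathrm{Var}\,\varphi}N\le\frac{M^2K4^\ell}{1000\kappa N}=\frac{\theta^2}{200000}.$$

Chebyshev's inequality gives $\Pr[\bar Y\ge\theta/64]\le0.1$, and a vote requires this event.

The $\beta$ copies of $\bar Y$ are independent. In either case, Hoeffding's inequality bounds the probability of a mistake by $e^{-2\beta(0.15)^2}\le e^{-\beta/25}$. ∎

Once a block has labels, its gradient must be brought to the target without destroying the record that holds those labels.

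**Lemma 4.8.** Suppose that the labels on $A\cup B$ are valid and that line 2(b) starts at a settled point. Then line 2(b) is executed correctly, and at its end the residual on $A\cup B$ has norm at most $R$.

*Proof.* Put $w=R/\sqrt K$, which is the clipping radius. Since $\|\Delta\|_L\le\|\Delta\|_P\le w$, Lemma 4.4(b) keeps the residual on $A$ at most $R$. So the record, which includes the labels of $B$, is always read correctly.

In the rest of the proof, $r$ is the residual on $A\cup B$ and $\tilde r$ is its observed version. Let $\psi(x)=f(x)-\langle b,x_{A\cup B}\rangle$, and let $E$ be the gap between $\psi(x)$ and its minimum over the coordinates in $A\cup B$. Strong convexity gives $E\le K\|r\|^2/2$.

Initially, $x$ agrees with $x_0$ outside $A$ and is settled on $A$, so $\psi(x)\le\psi(x_0)+K\rho^2/2$. The residual at $x_0$ has norm at most $3M\sqrt{|A\cup B|}$. The initial gap is therefore at most $5KM^2\cdot21\beta m$, and its square root is at most $164R\sqrt{K\beta}$.

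The displacement in a step is $-P^{-1/2}v$, where $v$ is $\tilde r$ with its $B$-part clipped to norm $w$. Put $q=\langle\tilde r,v\rangle$. Then

$$q=\|\tilde r_A\|^2+\|\tilde r_B\|\min\{\|\tilde r_B\|,w\}\ge\|\tilde r\|\min\{\|\tilde r\|,w\},\qquad\|v\|^2\le q.$$

By smoothness, the new gap satisfies $E'\le E-q/2+\nu\sqrt q$. By (4) and $\alpha_0\le K^{-1/2}$, we also have $\nu\le w/(4K)$.

If $\|r\|>w/2$, then $\|\tilde r\|\ge\|r\|/2$, and so $q\ge w\|r\|/8\ge w^2/16$. Hence

$$E'\le E-\frac q4\le E-\frac w{32}\sqrt{E/K}.$$

Thus $\sqrt E$ drops by at least $R/(64K)$. This can continue for at most $64\cdot164\,K^{3/2}\sqrt\beta$ steps, which is fewer than line 2(b) takes. Once $\|r\|\le w/2$, no clipping occurs. Lemma 4.4(b), applied to $A\cup B$ with $Q=w/2$, then preserves this bound. ∎

### 4.4 Convergence bounds

*Proof of Theorem 4.1.* **Start-up.** By (1) and the choice of $\tau_0$, each observation satisfies $g_i/\tau_0\in[L_i/(2\kappa),\,3L_i/2]$. Hence $L_i\le4^{k_i}\le12\kappa L_i$, and the labels are valid. The start-up move begins with a residual of norm at most $3M\sqrt d$. It ends at a settled point by (4).

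**Growth.** Each coordinate belongs to at most one block, which has at most $\beta$ levels. By Lemma 4.7, the ideal run makes a mistake with probability at most $d\beta e^{-\beta/25}\le\delta/2$.

The ideal run rounds at most $2d\beta^2N$ gradient entries, each with a fresh $U_i$. An entry is within $\zeta$ of a discontinuity with probability at most $2\zeta/h=400\alpha_0\sqrt{\Lambda Kd}$. Since $\alpha_0\le2^{-\beta}$ and $C$ is large, these probabilities sum to at most $\delta/2$.

Fix a tape for which neither kind of failure occurs. By induction, Lemmas 4.6 and 4.8 show that the actual run has the same records and targets as the ideal run, whatever the gradient errors are. Growth therefore ends at a settled point, with $A=[d]$ and with valid labels.

Every round except the last multiplies $n$ by at least $1+1/(20\beta)$, so there are $O(\beta^2)$ rounds. A round has $O(\kappa\beta^2)$ measurements and writes, of $O(K\beta^{5/2})$ steps each. It also has $O(K^{3/2}\sqrt\beta)$ steps in line 2(b). The total is $O(\kappa^3\beta^7)$.

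**Descent.** Every scale used in this phase is at least $\frac12\sqrt{\varepsilon/(2Kd)}$, and $m\ge d/(20\beta)$. So, for small enough $c$, we have $\nu\le R/(8K)$ at all these scales.

We claim that $\|r\|\le R/4$ between iterations of line 3. This holds initially, since the point is settled. Let $R'\ge0.99R$ be the value of $R$ after a rescaling. We have

$$\|b\|_P^*\le\tfrac74M\sqrt d\le126\sqrt\beta\,R,$$

so the target changes by at most $R/4$. The new residual has norm at most $R/2\le R'$. By Lemmas 4.4(b) and 4.5, the next $2K$ steps are executed correctly. They leave

$$\|r\|\le e^{-2}R/2+R'/8\le R'/4,$$

which proves the claim.

At termination, $\|\nabla f(x)\|_P^*\le2M\sqrt d$. Strong convexity gives $f(x)-f^*\le2KM^2d\le\varepsilon$. The phase has $O(\sqrt\beta\,(\beta+\log(G^2/\varepsilon)))$ iterations of $2K$ steps each. This proves the bound on $T$. The state bound was noted in Section 3. ∎

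Accelerated steps can temporarily enlarge the residual, which would erase the record. The following ordering, known from [LF71, AGZ21], avoids this. Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$.

**Lemma 4.9.** Let $J$ be a power of two in $[2\sqrt K,4\sqrt K]$. There are $\lambda_1,\dots,\lambda_J\in[1/K,1]$ such that, on $[1/K,1]$, the polynomials $p_j(\lambda)=\prod_{i\le j}(1-\lambda/\lambda_i)$ satisfy $|p_j|\le1$ for all $j$, and $|p_J|\le1/8$.

*Proof.* Put $y=(K+1-2K\lambda)/(K-1)$, and let $y_0>1$ be its value at $\lambda=0$. For $\xi\in(-1,1)$, define

$$F_{j,\xi}=\frac{\mathcal T_j(y)-\xi}{\mathcal T_j(y_0)-\xi}.$$

The identity $\mathcal T_{2j}=2\mathcal T_j^2-1$ gives $F_{2j,\xi}=F_{j,-\xi'}F_{j,\xi'}$, where $\xi'=\sqrt{(1+\xi)/2}$. Split $F_{J,0}$ recursively into linear factors, always listing the negative parameter first. Every proper prefix is then a product of polynomials $F_{j,-\xi'}$, each bounded by $1$ in absolute value for $|y|\le1$. The full product is bounded by $1/\mathcal T_J(y_0)\le2e^{-2J/\sqrt K}\le1/8$. ∎

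*Proof of Theorem 4.2.* Run Algorithm 1 with $\nu=0$. As soon as the descent phase reaches a scale with

$$24\chi JK^{2J+1}M\sqrt d\le1, \tag{6}$$

replace the $2K$ basic steps of each iteration by the $J$ steps $x\leftarrow x-\lambda_j^{-1}P^{-1}(g-b)$.

Consider the trajectory of such an iteration under the intended $P$ and $b$. Its residuals satisfy $\|r_0\|\le R/2$ and

$$r_j=(I-\bar H_j/\lambda_j)\,r_{j-1},$$

where $\bar H_j$ is the average of $P^{-1/2}\nabla^2f\,P^{-1/2}$ along step $j$. Each factor has norm at most $K$. So every iterate has $\|\nabla f\|_P^*\le3K^JM\sqrt d$, and lies within distance $3K^{J+1}M\sqrt d$ of $x^*$. Here we used $P\succeq I$.

Let $H_*=P^{-1/2}\nabla^2f(x^*)P^{-1/2}$. Then $\|\bar H_j-H_*\|\le3\chi K^{J+1}M\sqrt d$. Replacing the factors one at a time and using (6), we get

$$\|r_j-p_j(H_*)r_0\|\le JK^J\cdot3\chi K^{J+1}M\sqrt d\,\|r_0\|\le\|r_0\|/8.$$

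By Lemma 4.9, $\|r_j\|\le9R/16\le R'$ for all $j$. So every reading is correct, and the optimizer follows this trajectory. Also $\|r_J\|\le R/8\le R'/4$, which restores the invariant of the descent phase.

Reaching (6) takes $O\big(K\sqrt\beta\,(J\log K+\log d+\log(2+\chi G))\big)$ descent steps. After that, each halving of $M$ takes $O(J\sqrt\beta)=O(\kappa\sqrt\beta)$ steps. ∎

## 5 Comparison with compressed preconditioners

We now show that no way of compressing a diagonal preconditioner can match Theorem 4.1. Call a method *$s$-compressed* if

$$x_t=x_{t-1}-\sum_{j\le t}D_{t,j}\,g_j,$$

where the diagonal matrices $D_{t,j}$ are determined by the tape and by strings $\sigma_1,\dots,\sigma_t\in\{0,1\}^s$. The strings may depend on $f$ in any way.

This class contains extreme tensoring, Adafactor and blockwise step sizes, when their accumulators and scalar factors occupy $s$ bits. An uncompressed momentum buffer is allowed free of charge. The class does not contain updates such as sign descent, which apply a nonlinearity to each gradient entry.

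**Theorem 5.1.** Let $s,T\ge1$ satisfy $T+1\le\min\{\sqrt\Lambda/2,\ \sqrt{d/s}\,/4\}$. For every $s$-compressed method with exact gradients and $x_0=0$, there is an objective

$$f(x)=\tfrac12\sum_iL_i(x_i-1)^2,\qquad L_i\in[1,\Lambda],$$

on which $f(x_T)-f^*>1$ with probability at least $0.9$.

*Proof.* Let $\mu_0,\dots,\mu_T$ be the extremal points of the degree-$T$ Chebyshev polynomial on $[1,\Lambda]$. The values at $0$ of their Lagrange basis polynomials alternate in sign. Their absolute values therefore sum to

$$\mathcal T_T\Big(\frac{\Lambda+1}{\Lambda-1}\Big)\le\cosh\frac{2T}{\sqrt\Lambda-1}\le\cosh1<2.$$

So every polynomial $p$ of degree at most $T$ with $p(0)=1$ has $|p(\mu_j)|\ge1/2$ for some $j$.

Draw the $L_i$ independently and uniformly from these points. Fix the tape and a sequence $\sigma_1,\dots,\sigma_T$, and consider the iteration they define. It gives $1-x_{T,i}=p_i(L_i)$, where $p_i$ is a fixed polynomial of degree at most $T$ with $p_i(0)=1$. The events $|p_i(L_i)|\ge1/2$ are independent, and each has probability at least $1/(T+1)$. By the Chernoff bound, fewer than $d/(2(T+1))$ of them occur with probability at most $e^{-d/(8(T+1))}\le e^{-2s(T+1)}$.

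A union bound over the $2^{sT}$ sequences leaves a failure probability below $0.1$. Outside this event, $f(x_T)-f^*\ge d/(16(T+1))>1$ for every sequence. Averaging over $L$ gives a fixed objective. ∎

These objectives have $\kappa=1$ and $G\le\Lambda\sqrt d$. Take $\Lambda=d$. Balanced extreme tensoring of any order $2\le p\le\log_2d$, with $O(\log d)$-bit accumulators, has $s=O(\sqrt d\log d)$. It therefore needs $\Omega(d^{1/4}/\sqrt{\log d})$ steps to reach error $1$. Algorithm 1 reaches error $1$ with probability $0.99$ in $O(\log^7d)$ steps, using $O(\log d\log\log d)$ bits of state.

## 6 Conclusion

On smooth strongly convex problems with accurate gradients, an optimizer can use an arbitrary diagonal preconditioner without keeping it in its state. A polynomial tradeoff between state size and convergence holds for every compressed diagonal preconditioner, but it does not hold for general updates.

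We have not fully matched an optimizer that is handed the best preconditioner. Learning costs $\tilde O(\kappa^3)$ steps, and the rate is linear in $\kappa$ only with exact gradients and a Lipschitz Hessian. It remains open whether these losses and the random tape can be removed, and whether an update that acts separately on each gradient entry can achieve a comparable guarantee.
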